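\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{{\rm d}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}\newcommand{\bE}{\bm{E}}\newcommand{\bF}{\bm{F}}
\newcommand{\bG}{\bm{G}}\newcommand{\bH}{\bm{H}}\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}\newcommand{\bN}{\bm{N}}\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}\newcommand{\bS}{\bm{S}}\newcommand{\bT}{\bm{T}}
\newcommand{\bV}{\bm{V}}\newcommand{\bW}{\bm{W}}\newcommand{\bX}{\bm{X}}
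\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}\newcommand{\bO}{\bm{0}}
\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bSig}{\bm{\Sigma}}\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bGam}{\bm{\Gamma}}\newcommand{\bDel}{\bm{\Delta}}
\newcommand{\bPi}{\bm{\Pi}}

\title{Global Dynamics of the Fixed Point Recursion for Covariance Steering with Hilbert-Schmidt Terminal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sial and Halder proposed a matrix recursion, started from a random symmetric matrix, for continuous-time linear quadratic covariance steering with a Hilbert-Schmidt terminal cost. We determine where this recursion goes. Every orbit converges. However, contrary to the convergence theorem stated for the recursion, the limit can be a spurious attracting fixed point that defines no controller. We find exact thresholds, on the desired and on the initial covariance, below which almost every orbit reaches the optimum. We then show that, for every controllable system with $n$ states, the largest possible number of attracting fixed points is $2^{\Theta(n^2)}$. The proofs use an inertia identity and real Schubert calculus. Two examples in exact arithmetic illustrate the results.
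\end{abstract}

\section{Introduction}\label{sec:intro}
This work concerns an algorithm for the linear quadratic (LQ) covariance steering problem
\begin{subequations}\label{OCP}
\begin{align}
&\inf_{\bu_t=\bm{K}_t\bx_t}\ \frac12\|\bSig_1-\bSig_d\|^2+\int_{t_0}^{t_1}\mathbb{E}\left(\|\bu_t\|^2+\bx_t^\top\bQ_t\bx_t\right)\dd t\\
&\text{subject to}\quad \dd\bx_t=\bA_t\bx_t\,\dd t+\bB_t\bu_t\,\dd t+\bB_t\,\dd\bm{w}_t,\qquad \bx_{t_0}\sim\mathcal{N}(\bO,\bSig_0).
\end{align}
\end{subequations}
Here $\bx_t\in\mathbb{R}^n$, $\bm{w}_t$ is a standard Wiener process, $\bSig_1$ is the covariance of $\bx_{t_1}$, and $\bSig_d$ is the desired covariance. The matrix norm is the Hilbert-Schmidt (Frobenius) norm. Our standing assumptions are as follows.
\begin{itemize}
\item[\textbf{A1.}] $\bA_t,\bB_t$ are continuous, with a positive definite controllability Gramian on every subinterval of $[t_0,t_1]$.
\item[\textbf{A2.}] $\bQ_t$ is continuous and positive semidefinite.
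\item[\textbf{A3.}] $\bSig_0$ and $\bSig_d$ are positive definite.
\end{itemize}

The conditions for optimality \cite[Prop.~1]{SH} ask for a gain $\bm{K}_t=-\bB_t^\top\bP_t$, where
\begin{equation}\label{Riccati}
-\dot{\bP}_t=\bA_t^\top\bP_t+\bP_t\bA_t-\bP_t\bB_t\bB_t^\top\bP_t+\bQ_t
\end{equation}
and $\bP_1=\bSig_1-\bSig_d$. The subscripts $0,1$ stand for the times $t_0,t_1$. Let $\bPhi_{ij}$ be the $n\times n$ blocks of the state transition matrix, from $t_0$ to $t_1$, of the Hamiltonian system
\begin{equation}\label{Ham}
\dot{\bx}=\bA_t\bx-\bB_t\bB_t^\top\bz,\qquad \dot{\bz}=-\bQ_t\bx-\bA_t^\top\bz.
\end{equation}
To find $\bP_0$, Sial and Halder \cite{SH} draw a random symmetric matrix, which we call the \emph{seed}, and iterate $\bF:=\bF_4\circ\bF_3\circ\bF_2\circ\bF_1$, where
\begin{subequations}\label{maps}
\begin{align}
\bF_1(\bX)&:=\bSig_0^{-1}-\bX,\\
\bF_2(\bX)&:=-\left(\bPhi_{11}^\top-\bX\bPhi_{12}^\top\right)^{-1}\left(\bPhi_{21}^\top-\bX\bPhi_{22}^\top\right),\\
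\bF_3(\bX)&:=-\tfrac12(\bX+\bSig_d)+\left(\tfrac14(\bX-\bSig_d)^2+\bI\right)^{1/2},\\
\bF_4(\bX)&:=\left(\bX\bPhi_{12}-\bPhi_{22}\right)^{-1}\left(\bPhi_{21}-\bX\bPhi_{11}\right).
\end{align}
\end{subequations}
With $\bH_t:=\bSig_t^{-1}-\bP_t$, these maps carry out the cycle $\bP_0\mapsto\bH_0\mapsto\bH_1\mapsto\bP_1\mapsto\bP_0$. We ask: \emph{where do the orbits of $\bF$ go, and how many points can attract them?}

\subsubsection*{Motivation}
The linear fractional transforms $\bF_2,\bF_4$ continue Riccati solutions past their escape times. So $\bF$ also acts on matrices that are not the initial value of any costate trajectory, and a random seed may be such a matrix. There the convexity of problem \eqref{OCP} gives no control over the orbit.

Theorem 4 of \cite{SH} asserts that $\bF$ nevertheless has a single fixed point, which attracts almost every seed. Both assertions can fail, already for $n=1$ (Sec.~\ref{subsec:scalar}). The argument in \cite{SH} infers uniqueness of the fixed point from bijectivity, and takes every limit point of an orbit to be a fixed point; neither inference is valid. The construction \eqref{maps} itself is sound, and we supply a convergence theory for it.

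\subsubsection*{Related works on Riccati boundary value problems and recursions}
When the terminal covariance is prescribed, Chen, Georgiou and Pavon \cite{CGP} solved the boundary value problem in closed form, and observed that its algebraic equations also have a solution with finite escape time. Liu and Tsiotras \cite[Lemma~2]{LT} characterized the costates without escape for $\bQ_t\equiv\bO$. The counterpart of $\bF$ in that setting is the Gaussian Sinkhorn iteration, a Riccati difference equation whose convergence on the positive definite cone is well understood \cite{JMPC,ADM}. Riccati flows outside that cone are described by Shayman \cite{Shayman}. These analyses use the linear fractional form of the dynamics, which $\bF_3$ destroys. The Wasserstein terminal cost \cite{HW}, and the recent risk-sensitive \cite{CIH} and free final time \cite{SLGT} formulations, lead to other boundary value problems. We know of no earlier description of the dynamics of $\bF$ on the whole space of symmetric matrices.

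We borrow the {\L}ojasiewicz argument for descent methods from \cite{AMA}, and the saddle avoidance argument from \cite{LPPSJR}. Our count of attractors rests on Vakil's theorem that Schubert problems can be fully real \cite{Vakil}. Schubert calculus has appeared in control before, in pole placement \cite{BB}.

\subsubsection*{Contributions}
Let $\bG_1:=-\bPhi_{22}\bPhi_{12}^{-1}$, which is the inverse reachability Gramian when $\bQ_t\equiv\bO$. We prove three results.
\begin{itemize}
\item Every orbit of $\bF$ converges, for all data satisfying \textbf{A1}-\textbf{A3}. In particular, there are no nontrivial cycles.
\item The fixed point is unique for every $\bSig_0$ exactly when $\bSig_d\preceq\bG_1$. Random seeding works over a strictly larger range, whose exact limit is $\bSig_d\preceq\bG_1+\bI$. The corresponding exact limit for the initial covariance is $\bSig_0\preceq\bPhi_{12}^\top\bPhi_{12}$.
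\item For every system, the largest number of exponentially attracting fixed points over all $(\bSig_0,\bSig_d)$ lies between $\max\{2^n,2^{\lfloor n/62\rfloor^2}\}$ and $3^{n(n+1)/2}$. Only one of them defines a controller.
\end{itemize}

\subsubsection*{Notational preliminaries}
We write $\Sn$ for the real symmetric $n\times n$ matrices, $\Sn_{++}$ for the positive definite ones, and $\langle\bX,\bY\rangle:=\tr(\bX^\top\bY)$. The number of negative eigenvalues of $\bX\in\Sn$ is $\ind\bX$. ``Null'' and ``almost every'' refer to Lebesgue measure on $\Sn$. The Grassmannian of $k$-planes in $\mathbb{R}^N$ is $\Gr(k,N)$. The function
\[
\psi(\lambda):=\tfrac12\left(\lambda+\sqrt{\lambda^2+4}\right),
\]
applied spectrally, is an analytic diffeomorphism $\Sn\to\Sn_{++}$ with inverse $\bY\mapsto\bY-\bY^{-1}$. A seed is \emph{regular} if all its iterates under $\bF$ are defined. A \emph{sink} is a fixed point at which the Jacobian has spectral radius less than one.

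\subsubsection*{Organization}
Sec.~\ref{sec:fixed} puts $\bF$ in a normal form and describes its fixed points. Sec.~\ref{sec:conv} proves convergence (Theorem~\ref{thm:conv}) and the thresholds (Theorem~\ref{thm:threshold}). Sec.~\ref{sec:count} counts the sinks (Theorem~\ref{thm:count}). Sec.~\ref{sec:examples} has two examples, and Sec.~\ref{sec:conclusions} lists what remains open. Three auxiliary lemmas are proved in the Appendix.

\section{Conditions for a Fixed Point}\label{sec:fixed}
By \cite[Lemma~3]{CGP}, $\bPhi_{12}$ is invertible, $\bPhi_{12}\bPhi_{11}^\top$ and $\bPhi_{12}^\top\bPhi_{22}$ are symmetric, and $\bPhi_{22}^\top\bPhi_{11}-\bPhi_{12}^\top\bPhi_{21}=\bI$. Define
\begin{equation}\label{data}
\bT:=\bPhi_{12}^{-1},\quad \bG_0:=-\bT\bPhi_{11},\quad \bG_1:=-\bPhi_{22}\bT,\quad \bS:=\bT^\top\bSig_0\bT,\quad \bD:=\bG_1-\bSig_d.
\end{equation}
The matrices $\bG_0,\bG_1$ are symmetric, and are positive definite by Lemma~\ref{lem:LQ}. For a fixed system, choosing $(\bSig_0,\bSig_d)$ is the same as choosing any $\bS\succ\bO$ and any $\bD\prec\bG_1$. In particular, every $\bD\preceq\bO$ occurs.

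We work in the coordinate $\bV=\bP_1+\bG_1$. For nonsingular $\bV\in\Sn$, let
\[
\chi(\bV):=\bG_0-\bT\bV^{-1}\bT^\top,\qquad \bGam(\bV):=\bV^{-1}(\bV+\bS)\bV^{-1}.
\]
The map $\chi$ is a diffeomorphism onto an open subset of $\Sn$. If $\bV+\bS$ is nonsingular too, let
\begin{equation}\label{defR}
\bW:=\left(\bS^{-1}+\bV^{-1}\right)^{-1},\qquad \cR(\bV):=\bD+\psi(\bW-\bD).
\end{equation}

\begin{proposition}\label{prop:normal}
Every value of $\bF$ has the form $\chi(\bV)$ with $\bV\succ\bD$. The map $\bF$ is defined at $\chi(\bV)$ if and only if $\bV+\bS$ and $\cR(\bV)$ are nonsingular, and then $\bF(\chi(\bV))=\chi(\cR(\bV))$. Preimages of null sets under $\bF$ are null, and almost every seed is regular.
\end{proposition}
\begin{proof}
Substituting $\bPhi_{11}=-\bPhi_{12}\bG_0$, $\bPhi_{22}=-\bG_1\bPhi_{12}$ and $\bPhi_{21}=\bG_1\bPhi_{12}\bG_0-\bT^\top$ in \eqref{maps} gives
\begin{equation}\label{simple}
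\bF_2(\bX)=\bG_1-\bT^\top(\bG_0+\bX)^{-1}\bT,\quad \bF_3(\bX)=\psi(\bSig_d-\bX)-\bSig_d,\quad \bF_4(\bX)=\chi(\bX+\bG_1).
\end{equation}
Since $\bG_0+\bF_1(\chi(\bV))=\bT(\bS^{-1}+\bV^{-1})\bT^\top$, we get $\bF_2(\bF_1(\chi(\bV)))=\bG_1-\bW$. The first two claims follow. By \eqref{simple}, each $\bF_i$ is a diffeomorphism from an open set with null complement onto an open set, which gives the rest.
\end{proof}

For one step $\bV_+=\cR(\bV)$, write $\bY_+:=\bV_+-\bD\succ\bO$ and $\bDel:=\bV_+-\bV$. The definition of $\bW$ and the formula for $\psi^{-1}$ give
\begin{equation}\label{ids}
\bV-\bW=\bGam(\bV)^{-1},\qquad \bS-\bW=\bS(\bV+\bS)^{-1}\bS,\qquad \bV_+-\bW=\bY_+^{-1},
\end{equation}
and hence
\begin{equation}\label{step}
\bY_+^{-1}=\bGam(\bV)^{-1}+\bDel.
\end{equation}
On the nonsingular symmetric matrices, of any inertia, consider the analytic function
\begin{equation}\label{deff}
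f(\bV):=\tfrac12\|\bV-\bD\|^2-\log|\det\bV|+\tr\left(\bS\bV^{-1}\right),\qquad \nabla f(\bV)=\bV-\bD-\bGam(\bV).
\end{equation}
Multiplying $\nabla f$ by $\bV$ on both sides shows that the critical points are the symmetric solutions of
\begin{equation}\label{cubic}
\bV^3-\bV\bD\bV-\bV=\bS.
\end{equation}
Such solutions are nonsingular because $\bS\succ\bO$.

\begin{definition}
An \emph{equilibrium} is a critical point $\bV$ of $f$ with $\bV\succeq\bD$. It is \emph{spurious} if it has a negative eigenvalue.
\end{definition}

\begin{proposition}\label{prop:fixed}
The fixed points of $\bF$ are the matrices $\chi(\bV)$, where $\bV$ is an equilibrium with $\bV\succ\bD$. Exactly one equilibrium $\bV^\star$ is positive definite, and $\bP_0^\star:=\chi(\bV^\star)$ is a fixed point that yields an optimal control for \eqref{OCP}. If $\bV$ is spurious, the solution of \eqref{Riccati} starting at $\chi(\bV)$ does not exist on all of $[t_0,t_1]$.
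\end{proposition}
\begin{proof}
By \eqref{defR} and \eqref{ids}, $\cR(\bV)=\bV$ is equivalent to $\bV-\bD=\bGam(\bV)\succ\bO$. This is the first claim. On $\Sn_{++}$, the function $f$ is strictly convex and tends to $+\infty$ at the boundary and at infinity. So it has one critical point $\bV^\star$ there, and $\bV^\star-\bD=\bGam(\bV^\star)\succ\bO$. By Lemma~\ref{lem:LQ}, the Riccati solution starting at $\chi(\bV)$ exists on $[t_0,t_1]$ if and only if $\bV\succ\bO$.

Take the solution starting at $\bP_0^\star$, and its closed-loop covariance. Since $\bF_4$ and $\bF_2$ are the solution maps for $\bP_t$ and $\bH_t$ \cite[Sec.~III-A]{SH}, we have $\bP_1=\bV^\star-\bG_1$ and $\bH_1=\bG_1-\bW$. Thus $\bSig_1=(\bP_1+\bH_1)^{-1}=\bGam(\bV^\star)=\bP_1+\bSig_d$. By completion of squares, this feedback minimizes the running cost plus $\langle\bP_1,\bSig_1\rangle$. The terminal cost is convex and has gradient $\bP_1$ at this $\bSig_1$, so the feedback is optimal.
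\end{proof}

We use the words ``fixed point'' and ``sink'' for both $\bV$ and $\chi(\bV)$. At an equilibrium with $\bV-\bD$ singular, $\cR$ is undefined. The next result shows that the singularity is removable.

\begin{proposition}\label{prop:lin}
Let $\bar\bV$ be an equilibrium, $\bY:=\bar\bV-\bD\succeq\bO$, and $\bM:=\bar\bV^{-1}\bS\bar\bV^{-1}\succ\bO$. The Hessian of $f$ at $\bar\bV$ is
\begin{equation}\label{Hess}
\cH(\bE)=\bE+\bY\bE\bY-\bM\bE\bM.
\end{equation}
There is an analytic local diffeomorphism $\widetilde\cR$ fixing $\bar\bV$ such that $\cR(\bV)=\widetilde\cR(\bV)$ whenever $\bV$ and $\cR(\bV)$ are both near $\bar\bV$. Its Jacobian at $\bar\bV$ has positive eigenvalues. They are all less than one if and only if $\cH\succ0$, and one of them exceeds one if and only if $\cH\not\succeq0$. In particular, the sinks are the nondegenerate local minima of $f$ that satisfy $\bV\succ\bD$.
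\end{proposition}
\begin{proof}
As $\bY=\bGam(\bar\bV)=\bar\bV^{-1}+\bM$, the differential of $\bGam$ at $\bar\bV$ is
\[
\bE\mapsto-\bar\bV^{-1}\bE\bar\bV^{-1}-\bar\bV^{-1}\bE\bM-\bM\bE\bar\bV^{-1}=\bM\bE\bM-\bY\bE\bY.
\]
This gives \eqref{Hess}. By \eqref{step}, every step satisfies
\[
\bV_+-\bD-\big(\bI+\bGam(\bV)(\bV_+-\bV)\big)^{-1}\bGam(\bV)=\bO.
\]
The left side is $\Sn$-valued and analytic in $(\bV,\bV_+)$ near $(\bar\bV,\bar\bV)$, where it vanishes. Its differential there is
\[
(\bE,\bE_+)\mapsto\mathcal{A}(\bE_+)-\mathcal{M}(\bE),\qquad \mathcal{A}(\bE):=\bE+\bY\bE\bY,\quad \mathcal{M}(\bE):=\bM\bE\bM.
\]
Both $\mathcal{A}$ and $\mathcal{M}$ are positive definite operators on $\Sn$. The implicit function theorem gives $\widetilde\cR$, with Jacobian $\mathcal{A}^{-1}\mathcal{M}$. This operator is similar to $\mathcal{A}^{-1/2}\mathcal{M}\mathcal{A}^{-1/2}=\mathrm{Id}-\mathcal{A}^{-1/2}\cH\mathcal{A}^{-1/2}$, which proves the spectral claims. If $\bY\succ\bO$, then $\cR$ is continuous at its fixed point $\bar\bV$, so $\cR=\widetilde\cR$ nearby.
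\end{proof}

If $\bar\bV=\diag(v_i)$ and $\bS=\diag(s_i)$, then $\bY=\diag(y_i)$ and $\bM=\diag(m_i)$ are diagonal too. In this case $\cH$ multiplies the entry $E_{ij}$ by
\begin{equation}\label{defh}
1+y_iy_j-m_im_j=1+\frac{1+s_i/v_i+s_j/v_j}{v_iv_j}=:h(v_i,s_i;v_j,s_j).
\end{equation}

\section{Convergence of the Recursion}\label{sec:conv}

\subsection{Every orbit converges}
The function $f$ is unbounded below, since $f\to-\infty$ when one eigenvalue of $\bV$ approaches zero from the left. So descent of $f$ alone cannot prove convergence. We pair $f$ with the integer $\ind\bV$. Set $\gamma:=\psi(\lambda_{\max}(\bS-\bD))$.

\begin{proposition}\label{prop:descent}
Suppose that $\bV$, $\bV+\bS$ and $\bV_+=\cR(\bV)$ are nonsingular. Then $\ind\bV_+\le\ind\bV$. If equality holds, then
\begin{gather}
f(\bV)-f(\bV_+)\ge\tfrac12\|\bV_+-\bV\|^2,\label{descent}\\
\bD\prec\bV_+\preceq\bD+\gamma\bI,\qquad \bV_+^{-1}\preceq\gamma\bI,\qquad \bV^{-1}\succeq-\gamma\bI-\bS^{-1}.\label{bounds}
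\end{gather}
\end{proposition}
\begin{proof}
\textbf{Inertia.} Fix $\bW$ as in \eqref{defR}. For nonsingular $\bX\in\Sn$, let $\bN(\bX):=\bW^{-1}-\bX^{-1}$. Taking the two Schur complements of $\left[\begin{smallmatrix}\bX&\bI\\ \bI&\bW^{-1}\end{smallmatrix}\right]$, and using additivity of inertia \cite{Haynsworth}, we get
\begin{align}
\ind\bX+\ind\bN(\bX)&=\ind\bW+\ind(\bX-\bW),\label{inertia}\\
\det(\bX-\bW)&=\det\bW\,\det\bX\,\det\bN(\bX).\label{dets}
\end{align}
We have $\bN(\bV)=\bS^{-1}\succ\bO$. By \eqref{ids}, $\bV-\bW$ is congruent to $\bV+\bS$, and $\bV_+-\bW\succ\bO$. Subtracting the cases $\bX=\bV$ and $\bX=\bV_+$ of \eqref{inertia} gives
\begin{equation}\label{drop}
\ind\bV-\ind\bV_+=\ind(\bV+\bS)+\ind\bN(\bV_+)\ge0.
\end{equation}
Assume from now on that this difference is zero. Since $\bN(\bV_+)$ is nonsingular by \eqref{dets}, we obtain
\[
\bV+\bS\succ\bO,\qquad \bV\succ\bW,\qquad \bN(\bV_+)\succ\bO,\qquad \ind\bV_+=\ind\bW.
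\]

\noindent\textbf{Descent.} The function $g(\bX):=\frac12\|\bX-\bD\|^2-\log\det(\bX-\bW)$ is $1$-strongly convex on $\{\bX\succ\bW\}$. Its gradient vanishes at $\bV_+$ by \eqref{ids}. Hence $g(\bV)-g(\bV_+)\ge\frac12\|\bV_+-\bV\|^2$. For $\bX\in\{\bV,\bV_+\}$, \eqref{dets} gives
\[
g(\bX)-f(\bX)=\big[\tr(\bS\bN(\bX))-\log\det\bN(\bX)\big]-\tr(\bS\bW^{-1})-\log|\det\bW|.
\]
Over $\bN\succ\bO$, the bracket is smallest at $\bN=\bS^{-1}=\bN(\bV)$. So $f(\bV)-f(\bV_+)\ge g(\bV)-g(\bV_+)$, which proves \eqref{descent}.

\noindent\textbf{Bounds.} By \eqref{ids}, $\bW\prec\bS$. Thus $\bO\prec\bY_+=\psi(\bW-\bD)\preceq\gamma\bI$, and $\bV_+\succeq\bW+\gamma^{-1}\bI$. The ordered eigenvalues therefore satisfy $\lambda_j(\bV_+)\ge\lambda_j(\bW)+\gamma^{-1}$. The numbers $\lambda_j(\bV_+)$ and $\lambda_j(\bW)$ have the same sign, because the two matrices are nonsingular and have equal index. So the positive eigenvalues of $\bV_+$ exceed $\gamma^{-1}$, and the negative eigenvalues of $\bW$ are below $-\gamma^{-1}$. It follows that $\bV_+^{-1}\preceq\gamma\bI$ and $\bS^{-1}+\bV^{-1}=\bW^{-1}\succeq-\gamma\bI$.
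\end{proof}

\begin{theorem}\label{thm:conv}
For a regular seed, write its $k$th iterate under $\bF$ as $\chi(\bV_k)$, $k\ge1$.
\begin{itemize}
\item[(i)] The sequence $\bV_k$ converges to an equilibrium $\bar\bV$, so the iterates converge to $\chi(\bar\bV)$. We have $\bar\bV=\bV^\star$ if and only if $\bV_k\succ\bO$ for some $k$.
\item[(ii)] For almost every seed, the Hessian of $f$ at $\bar\bV$ is positive semidefinite.
\item[(iii)] For every $\bSig_d$ and almost every $\bSig_0$, almost every seed converges to a sink.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Part (i).} By Proposition~\ref{prop:descent}, $\ind\bV_k$ is nonincreasing, hence eventually constant. Discard finitely many terms. Then \eqref{descent} holds at every step, and \eqref{bounds}, applied to consecutive steps, bounds both $\bV_k$ and $\bV_k^{-1}$. So the orbit has a nonsingular limit point $\bar\bV$, and $e_k:=f(\bV_k)-f(\bar\bV)$ decreases to zero. Let $\bDel_k:=\bV_{k+1}-\bV_k$. If some $\bDel_k$ vanishes, the orbit has reached a fixed point. Otherwise all $e_k$ are positive.

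From \eqref{step}, $\bGam(\bV)-\bY_+=\bY_+\bDel\bGam(\bV)$, and so $\nabla f(\bV)=-\bDel-\bY_+\bDel\bGam(\bV)$. Since $\bY_+$ and $\bGam(\bV)$ are bounded along the orbit, there is a $c$ with
\begin{equation}\label{relerr}
\|\nabla f(\bV_k)\|\le c\|\bDel_k\|.
\end{equation}
By the {\L}ojasiewicz inequality for analytic functions (see \cite{AMA}), there are $\theta\in(0,1)$, $c'>0$ and a ball about $\bar\bV$ on which $|f-f(\bar\bV)|^\theta\le c'\|\nabla f\|$. While $\bV_k$ is in this ball, concavity of $e\mapsto e^{1-\theta}$, \eqref{descent} and \eqref{relerr} give
\begin{equation}\label{length}
e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)\frac{e_k-e_{k+1}}{e_k^\theta}\ge\frac{1-\theta}{2cc'}\|\bDel_k\|.
\end{equation}
Choose $k$ such that $\|\bV_k-\bar\bV\|+2cc'e_k^{1-\theta}/(1-\theta)$ is less than the radius of the ball. Summing \eqref{length} shows inductively that the later iterates stay in the ball, and that $\sum_k\|\bDel_k\|<\infty$. Thus $\bV_k\to\bar\bV\succeq\bD$, and $\nabla f(\bar\bV)=\bO$ by \eqref{relerr}. Finally, $\ind\bar\bV=\min_k\ind\bV_k$, which gives the criterion for $\bar\bV=\bV^\star$.

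\noindent\textbf{Part (ii).} We use the center-stable manifold theorem \cite[Thm.~III.7]{Shub}: if the Jacobian of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one, then the points whose forward orbits stay in a small enough neighborhood lie on a $C^1$ disc of positive codimension. By Proposition~\ref{prop:lin}, every equilibrium with $\cH\not\succeq0$ thus has an open neighborhood in which the points whose $\cR$-orbits never leave form a null set. Countably many of these neighborhoods cover all such equilibria. An orbit converging to one of these equilibria therefore meets one of countably many null sets. By Proposition~\ref{prop:normal}, the seeds of these orbits form a null set.

\noindent\textbf{Part (iii).} Consider the polynomial map $\bV\mapsto\bV^3-\bV\bD\bV-\bV$ on $\Sn$. Its critical values form a null set by Sard's theorem. So does the image of $\{\det(\bV-\bD)=0\}$. At an equilibrium, its differential is $\bE\mapsto\bV\cH(\bE)\bV$. For $\bS$ outside the two null sets, every equilibrium therefore has $\bV\succ\bD$ and $\cH$ nonsingular. Now apply (ii) and Proposition~\ref{prop:lin}.
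\end{proof}

\begin{remark}\label{rem:safe}
If $\bP_0\preceq\bG_0$, then $\bG_0+\bF_1(\bP_0)\succ\bO$. Since $\psi(\bX)\succ\bX$, \eqref{simple} gives $\bV_1\succ\bO$. Also, $\cR$ is defined on $\Sn_{++}$ and maps it into itself. So every such seed, including $\bP_0=\bO$, is regular and converges to $\bP_0^\star$. This is the analogue of the regime studied for the Sinkhorn iteration in \cite{JMPC,ADM}.
\end{remark}

\subsection{Thresholds for reaching the optimum}
Call $(\bSig_0,\bSig_d)$ \emph{reliable} if almost every seed converges to $\bP_0^\star$.

\begin{theorem}\label{thm:threshold}
Fix a system satisfying \textbf{A1}-\textbf{A2}.
\begin{itemize}
\item[(i)] Given $\bSig_d$, the map $\bF$ has a single fixed point for every $\bSig_0$ if and only if $\bSig_d\preceq\bG_1$. In that case every regular seed converges to $\bP_0^\star$.
\item[(ii)] Given $\bSig_d$, the pair $(\bSig_0,\bSig_d)$ is reliable for almost every $\bSig_0$ if and only if $\bSig_d\preceq\bG_1+\bI$.
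\item[(iii)] Given $\bSig_0$, the pair $(\bSig_0,\bSig_d)$ is reliable for almost every $\bSig_d$ if and only if $\bSig_0\preceq\bPhi_{12}^\top\bPhi_{12}$.
\end{itemize}
If the inequality in (ii) or (iii) holds with $\prec$, then the pair is reliable for every value of the other covariance. If it fails, then there is a spurious sink for a nonempty open set of values of the other covariance.
\end{theorem}
\begin{proof}
By \eqref{data}, the three inequalities read $\bD\succeq\bO$, $\bD\succeq-\bI$ and $\bS\preceq\bI$. The normal form \eqref{defR} is equivariant under orthogonal conjugation, so we may diagonalize either $\bD$ or $\bS$.

\noindent\textbf{Part (i).} If $\bD\succeq\bO$, then $\bV_1\succ\bD\succeq\bO$ for every regular seed, and Theorem~\ref{thm:conv}(i) applies. Otherwise let $\bD=\diag(d_i)$ with $d_1<0$. Take $\bV=\diag(v_i)$ with $v_1\in(d_1,0)$ and the other $v_i$ large and positive. Then $\bV\succ\bD$, and \eqref{cubic} defines a matrix $\bS\succ\bO$ for which $\bV$ is a spurious fixed point.

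\noindent\textbf{Sufficiency in (ii) and (iii).} Suppose that the pair is not reliable. By Theorem~\ref{thm:conv}(ii), some spurious equilibrium $\bV$ has $\cH\succeq0$. Choose a unit vector $\bx$ with $\bV\bx=-v\bx$, $v>0$, and put $\sigma:=\bx^\top\bY\bx\ge0$. Since $\bM=\bY-\bV^{-1}$, \eqref{Hess} gives
\[
0\le\langle\bx\bx^\top,\cH(\bx\bx^\top)\rangle=1+\sigma^2-\left(\sigma+\frac1v\right)^2=1-\frac{2\sigma}{v}-\frac1{v^2}.
\]
Hence $v\ge1$. As $\bD=\bV-\bY$ and $\bS=\bV\bY\bV-\bV$, we get
\[
\bx^\top\bD\bx=-v-\sigma\le-1,\qquad \bx^\top\bS\bx=v+\sigma v^2\ge1.
\]
This is impossible if $\bD\succ-\bI$ or $\bS\prec\bI$. If $\bD\succeq-\bI$ or $\bS\preceq\bI$, it forces $v=1$ and $\sigma=0$. Then $\bY\bx=\bO$, so $\bD\bx=-\bx$ and $\bS\bx=\bx$. Both $\bD+\bI$ and $\bS-\bI$ are then singular, which confines the other covariance to a null set.

\noindent\textbf{Necessity in (ii).} A sink attracts an open set, and persists under small changes of $(\bS,\bD)$ by the implicit function theorem. So it suffices to construct one spurious sink. Let $\bD=\diag(d_i)$ with $d_1<-1$. Choose $v_1\in(d_1,-1)$ so close to $d_1$ that $m_1:=v_1-d_1-1/v_1\in(0,1)$. For $i\ge2$, set $v_i:=\psi(d_i+\frac12)$ and $m_i:=\frac12$. With $\bV=\diag(v_i)$, $\bM=\diag(m_i)$ and $\bS:=\bV\bM\bV\succ\bO$, we have $\bGam(\bV)=\bV-\bD\succ\bO$. All $m_i$ are less than one, so all the numbers \eqref{defh} are positive. Thus $\bV$ is a spurious sink.

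\noindent\textbf{Necessity in (iii).} Let $\bS=\diag(s_i)$ with $s_1=\max_is_i>1$. For $i\ge2$, let $v_i>1$ solve $v_i^3-v_i=s_i$. Then $m_i=s_i/v_i^2<s_1$. As $v_1\downarrow-s_1$, the number $m_1=s_1/v_1^2$ tends to $1/s_1$. So we can choose $v_1\in(-s_1,0)$ with $m_1m_i<1$ for all $i\ge1$. For $\bV=\diag(v_i)$, we have $\bGam(\bV)\succ\bO$. The matrix $\bD:=\bV-\bGam(\bV)$ has a negative first diagonal entry and no other nonzero entry, so it comes from some $\bSig_d\succ\bO$. The numbers \eqref{defh} are positive when $i=1$ or $j=1$ by the choice of $v_1$, and otherwise because $v_i,v_j>0$. Thus $\bV$ is a spurious sink.
\end{proof}

\section{Construction of Many Sinks}\label{sec:count}
For $n=1$, \eqref{cubic} has at most three solutions, and at most two of them are local minima of $f$. Diagonal data thus suggest a maximum of $2^n$ sinks. The true maximum is much larger. To prove this, we choose block scalar data for which a product of Grassmannians consists of local minima of $f$. We then perturb $\bD$ so that every solution of a Schubert problem survives as a sink.

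\begin{theorem}\label{thm:count}
Fix a system with $n$ states satisfying \textbf{A1}-\textbf{A2}. For all $\bSig_0,\bSig_d\succ\bO$, the map $\bF$ has at most $3^{n(n+1)/2}$ sinks. For a nonempty open set of pairs $(\bSig_0,\bSig_d)$, it has at least
\[
\max\left\{2^n,\ 2^{\lfloor n/62\rfloor^2}\right\}
\]
sinks.
\end{theorem}
\begin{proof}
\textbf{Upper bound.} By Proposition~\ref{prop:lin}, a sink is a nondegenerate solution of \eqref{cubic}. This is a system of $n(n+1)/2$ cubic equations in as many unknowns, so B\'ezout's theorem gives the bound.

Sinks persist under perturbation, so each lower bound needs only one pair $\bS\succ\bO$, $\bD\prec\bO$. We use the scalars $s_i,d_i,v_i^\pm,h_{ij}^{\alpha\beta},\kappa_{ij}$ of Lemma~\ref{lem:blocks}.

\noindent\textbf{The bound $2^n$.} Take $\ell=n-1$ in that lemma, $\bS=\diag(s_i)$ and $\bD=\diag(d_i)$. For any signs $\alpha_i$, the matrix $\diag(v_i^{\alpha_i})\succ\bD$ solves \eqref{cubic}. Its Hessian multipliers \eqref{defh} are $h_{ij}^{\alpha_i\alpha_j}>0$, so it is a sink.

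\noindent\textbf{A manifold of local minima.} Suppose that $a:=\lfloor n/62\rfloor\ge1$, and take $\ell=25$. Split $\mathbb{R}^n$ into coordinate blocks of sizes
\[
n_0=14a,\qquad n_1=\dots=n_{24}=2a,\qquad n_{25}=n-62a,
\]
the last possibly empty. Let $\bS:=\bigoplus_is_i\bI_{n_i}$ and $\bD_0:=\bigoplus_id_i\bI_{n_i}$, and let $f_0$ be the function \eqref{deff} for these data. For
\[
\omega=(L_0,\dots,L_{24})\in\mathcal{G}:=\Gr(2a,14a)\times\Gr(a,2a)^{24},
\]
let $\bPi_i^+$ be the orthogonal projector onto $L_i$. Put $\bPi_{25}^+:=\bI$, $\bPi_i^-:=\bI-\bPi_i^+$, and
\[
\bV_\omega:=\bigoplus_i\left(v_i^+\bPi_i^++v_i^-\bPi_i^-\right)\succ\bD_0.
\]
The matrices $\bV_\omega$ form an embedded copy of $\mathcal{G}$. It consists of critical points of $f_0$, and $f_0$ is constant on it. By \eqref{defh}, the Hessian $\cH_\omega$ at $\bV_\omega$ multiplies the component $\bPi_i^\alpha\bE_{ij}\bPi_j^\beta$ of the block $\bE_{ij}$ by $h_{ij}^{\alpha\beta}$. By Lemma~\ref{lem:blocks}, its kernel consists of the block diagonal $\bE$ with $\bE_{ii}=\bPi_i^+\bE_{ii}\bPi_i^-+\bPi_i^-\bE_{ii}\bPi_i^+$. This is exactly the tangent space of the manifold. On the normal space $\mathcal{Z}_\omega$, the operator $\cH_\omega$ is positive definite.

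\noindent\textbf{The perturbation.} Take $\bC_1,\dots,\bC_{24}\in\mathbb{R}^{14a\times2a}$ from Lemma~\ref{lem:Schubert}. Let $\bC\in\Sn$ have the blocks $\bC_i$ in position $(0,i)$ and $\bC_i^\top$ in position $(i,0)$, and zero elsewhere. For every $\omega$, we have $\bC\in\mathcal{Z}_\omega$ and $\langle\bC,\bV_\omega\rangle=0$. With $\bZ_\omega:=\cH_\omega^{-1}\bC\in\mathcal{Z}_\omega$,
\[
\tfrac12\langle\bC,\bZ_\omega\rangle=\sum_{i=1}^{24}\sum_{\alpha,\beta\in\{+,-\}}\frac{\tr\big(\bPi_0^\alpha\bC_i\bPi_i^\beta\bC_i^\top\big)}{h_{0i}^{\alpha\beta}}.
\]
Substitute $\bPi_i^-=\bI-\bPi_i^+$. The term $\tr(\bPi_0^+\bC_i\bPi_i^+\bC_i^\top)=\|\bPi_0^+\bC_i\bPi_i^+\|^2$ gets the coefficient $-\kappa_{0i}$. The remaining terms are affine in the projectors, and each projector is an affine function of $\bV_\omega$. So there are $\bC'\in\Sn$ and $c_0\in\mathbb{R}$, independent of $\omega$, with
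\begin{equation}\label{reduced}
-\tfrac12\langle\bC,\bZ_\omega\rangle=\varphi(\omega)+\langle\bC',\bV_\omega\rangle+c_0,\qquad \varphi(\omega):=\sum_{i=1}^{24}\kappa_{0i}\|\bPi_0^+\bC_i\bPi_i^+\|^2.
\end{equation}
Since $\kappa_{0i}>0$, Lemma~\ref{lem:Schubert} shows that $\varphi$ has at least $2^{a^2}$ zeros with positive definite Hessian. Set
\[
\bD_\varepsilon:=\bD_0+\varepsilon\bC+\varepsilon^2\bC'.
\]
Up to an additive constant, the function \eqref{deff} for the data $(\bS,\bD_\varepsilon)$ is $f_\varepsilon(\bV):=f_0(\bV)-\langle\varepsilon\bC+\varepsilon^2\bC',\bV\rangle$.

\noindent\textbf{Persistence.} On the normal bundle $\{(\omega,\bZ):\bZ\in\mathcal{Z}_\omega\}$, define
\begin{align*}
g_\varepsilon(\omega,\bZ)&:=\varepsilon^{-2}\big(f_\varepsilon(\bV_\omega+\varepsilon\bZ)-f_0(\bV_\omega)\big)\\
&=\int_0^1(1-\tau)\,\nabla^2f_0(\bV_\omega+\tau\varepsilon\bZ)[\bZ,\bZ]\,\dd\tau-\langle\bC,\bZ\rangle-\langle\bC',\bV_\omega+\varepsilon\bZ\rangle.
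\end{align*}
The second line is Taylor's formula. For bounded $\bZ$ and small $|\varepsilon|$, it is smooth in $(\varepsilon,\omega,\bZ)$, including at $\varepsilon=0$. Completing the square and using \eqref{reduced}, we find
\[
g_0(\omega,\bZ)=\tfrac12\big\langle\bZ-\bZ_\omega,\cH_\omega(\bZ-\bZ_\omega)\big\rangle+\varphi(\omega)+c_0.
\]
So $g_0$ has at least $2^{a^2}$ nondegenerate local minima. By the implicit function theorem, $g_\varepsilon$ has a nondegenerate local minimum near each of them when $\varepsilon$ is small.

For small $\varepsilon>0$ and bounded $\bZ$, the map $(\omega,\bZ)\mapsto\bV_\omega+\varepsilon\bZ$ is a diffeomorphism onto an open subset of $\Sn$, by the tubular neighborhood theorem. As $f_0(\bV_\omega)$ is constant, we obtain $2^{a^2}$ distinct nondegenerate local minima of $f_\varepsilon$. For small $\varepsilon$ they satisfy $\bV\succ\bD_\varepsilon$, and $\bD_\varepsilon\prec\bO$. By Proposition~\ref{prop:lin}, they are sinks.
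\end{proof}

\begin{remark}
These sinks are caused by the soft terminal cost. Under the hard constraint $\bSig_1=\bSig_d$, the map $\bF_3$ becomes $\bX\mapsto\bSig_d^{-1}-\bX$, and the recursion becomes $\bV_+=\bW+\bSig_d^{-1}$. At a fixed point, $\bM=\bSig_d-\bV^{-1}$ and the Jacobian is $\bE\mapsto\bSig_d^{-1}\bM\bE\bM\bSig_d^{-1}$. Its spectral radius is less than one only if $\bM\prec\bSig_d$, that is, $\bV\succ\bO$. So the Gaussian Sinkhorn iteration has no spurious sink.
\end{remark}

\section{Numerical Examples}\label{sec:examples}
Both examples use $[t_0,t_1]=[0,1]$ and can be checked by hand.

\subsection{Noisy single integrator}\label{subsec:scalar}
Let $\dd x_t=u_t\,\dd t+\dd w_t$, $Q_t\equiv0$, $\Sigma_0=30$ and $\Sigma_d=7$. Then $G_0=G_1=1$, $T=-1$, $S=30$ and $D=-6$. Equation \eqref{cubic} becomes $(V-2)(V+3)(V+5)=0$, so $F$ has three fixed points:
\[
\begin{array}{c|c|c|c}
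V&P_0=1-1/V&F'(P_0)&\text{escape time of \eqref{Riccati} in }[0,1]\\ \hline
2&1/2&45/52&\text{none}\\
-3&4/3&10/9&3/4\\
-5&6/5&18/25&5/6
\end{array}
\]
For the last row, the four maps \eqref{maps} give $\frac65\mapsto-\frac76\mapsto7\mapsto-6\mapsto\frac65$.

The map $\cR$ is increasing on $(-30,-3)$ and sends this interval into $(-6,-3)$. Orbits there are monotone, and cannot converge to the repelling point $-3$. Hence every seed $P_0\in(\frac{31}{30},\frac43)$ converges to the spurious sink $\frac65$. Its local convergence is faster than that of the optimum, so fast decay of the residual does not indicate success.

\subsection{Noisy double integrator}
Consider the example in \cite[Sec.~V-A]{SH}, with $\dd x_{1t}=x_{2t}\,\dd t$, $\dd x_{2t}=u_t\,\dd t+\dd w_t$, $\bQ_t\equiv\bI$ and
\[
\bSig_d=\begin{bmatrix}1.1189&0.7780\\0.7780&1.7407\end{bmatrix}.
\]
Without noise, the input $u\equiv2$ steers the origin to $\by=(1,2)^\top$ along $(t^2,2t)$. By Lemma~\ref{lem:LQ},
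\[
\by^\top(\bG_1+\bI)\by\le\int_0^1(4+t^4+4t^2)\,\dd t+5=\frac{158}{15}<11.1937=\by^\top\bSig_d\by.
\]
So this desired covariance violates the inequality in Theorem~\ref{thm:threshold}(ii), and the recursion has a spurious sink for an open set of initial covariances. We do not claim that the particular $\bSig_0$ used in \cite{SH} is in that set.

\section{Concluding Remarks}\label{sec:conclusions}
The recursion of \cite{SH} always converges, because each step either lowers the index of $\bV$ or descends $f$. Random seeding finds the optimum with probability one when $\bSig_d\prec\bG_1+\bI$ or $\bSig_0\prec\bPhi_{12}^\top\bPhi_{12}$, and neither bound can be enlarged. Beyond these bounds the recursion can have $2^{\Theta(n^2)}$ sinks. In practice, the seed $\bP_0=\bO$ avoids all the spurious ones (Remark~\ref{rem:safe}), and the inequality $\bP_0\prec\bG_0$ certifies a computed fixed point.

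We have not tried to optimize the constant $62$, and the sharp constant in the exponent is open. So is the size of the spurious basins. Theorem~\ref{thm:threshold} also leaves undecided the null set of pairs on the threshold for which $\bD+\bI$ and $\bS-\bI$ have a common null vector.

\appendix[Auxiliary Lemmas]
The first lemma is classical LQ theory; compare \cite[Lemma~2]{LT}. We include a proof in our notation.

\begin{lemma}[Energy and escape]\label{lem:LQ}
For $\dot\bx=\bA_t\bx+\bB_t\bu$ on $[t_0,t_1]$, the least value of $\int(\|\bu\|^2+\bx^\top\bQ_t\bx)\dd t$ is $\by^\top\bG_0\by$ over paths from $\by$ to $\bO$, and is $\by^\top\bG_1\by$ over paths from $\bO$ to $\by$. In particular, $\bG_0,\bG_1\succ\bO$. The solution of \eqref{Riccati} starting at $\bP_0$ exists on $[t_0,t_1]$ if and only if $\bP_0\prec\bG_0$.
\end{lemma}
\begin{proof}
By convexity, a solution of \eqref{Ham} with $\bu=-\bB_t^\top\bz$ has the least cost among paths with its endpoints. Along it, the integrand equals $-\frac{\dd}{\dd t}(\bz^\top\bx)$. The solution from $\by$ to $\bO$ has $\bz(t_0)=\bG_0\by$, and the one from $\bO$ to $\by$ has $\bz(t_1)=-\bG_1\by$. This gives the two costs. They are positive for $\by\ne\bO$, since then $\bu\not\equiv\bO$.

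Suppose that $\bP_t$ exists on $[t_0,t_1]$. Completing squares along the optimal path from $\by\ne\bO$ to $\bO$ gives
\[
\by^\top(\bG_0-\bP_0)\by=\int_{t_0}^{t_1}\|\bu+\bB_t^\top\bP_t\bx\|^2\dd t.
\]
The integral is positive, since otherwise $\bx$ would solve a homogeneous linear ODE and could not reach $\bO$.

Conversely, let $\bP_0\prec\bG_0$, and let $(\bX_t,\bZ_t)$ be the matrix solution of \eqref{Ham} starting at $(\bI,\bP_0)$. Suppose that $\bX_\tau\by=\bO$ for some $\tau\le t_1$ and $\by\ne\bO$. The path that follows $\bX_t\by$ until $\tau$ and then stays at $\bO$ costs $\by^\top\bP_0\by<\by^\top\bG_0\by$, a contradiction. So $\bP_t=\bZ_t\bX_t^{-1}$ exists throughout.
\end{proof}

\begin{lemma}[Compatible scalar blocks]\label{lem:blocks}
For every $\ell\ge0$, there are numbers $s_i>0$ and $d_i<v_i^-<0<v_i^+$, $0\le i\le\ell$, with the following properties. Both $v_i^\pm$ solve $v^3-d_iv^2-v=s_i$. The numbers $h_{ij}^{\alpha\beta}:=h(v_i^\alpha,s_i;v_j^\beta,s_j)$ from \eqref{defh} are positive, except that $h_{ii}^{+-}=h_{ii}^{-+}=0$. For $i\ne j$,
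\[
\kappa_{ij}:=\frac1{h_{ij}^{+-}}+\frac1{h_{ij}^{-+}}-\frac1{h_{ij}^{++}}-\frac1{h_{ij}^{--}}>0.
\]
\end{lemma}
\begin{proof}
For a large parameter $\mu$, set
\[
p_i:=i+2,\quad q_i:=\mu-2p_i,\quad r_i:=p_i+\frac{p_i^2-1}{q_i-p_i},\quad d_i:=p_i-q_i-r_i,\quad s_i:=p_iq_ir_i.
\]
Then $1+q_ir_i=p_iq_i+p_ir_i$, so $v^3-d_iv^2-v-s_i=(v-p_i)(v+q_i)(v+r_i)$. Take $v_i^+:=p_i$ and $v_i^-:=-q_i$. Since $r_i>p_i$, we have $d_i<v_i^-$.

As $\mu\to\infty$, we have $r_i=p_i+O(1/\mu)$. By \eqref{defh}, $h_{ij}^{++}>1$ and
\[
h_{ij}^{--}=1+\frac{1-p_ir_i-p_jr_j}{q_iq_j}\to1.
\]
For mixed signs, $h_{ij}^{-+}=h_{ji}^{+-}$ and
\[
p_iq_jh_{ij}^{+-}=p_iq_j-1-q_ir_i+p_jr_j=p_i(q_j-q_i)-p_ir_i+p_jr_j.
\]
This vanishes for $i=j$, and equals $(p_i-p_j)^2+O(1/\mu)$ for $i\ne j$. So for $i\ne j$, the number $h_{ij}^{+-}$ tends to zero from above, and $\kappa_{ij}\to+\infty$. Any large enough $\mu$ will do.
\end{proof}

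The estimate in the last lemma is a dimension count of the kind used to exhibit large Littlewood-Richardson coefficients; see \cite{PPY}.

\begin{lemma}[A real Schubert problem with many solutions]\label{lem:Schubert}
For every integer $a\ge1$, there are $\bC_1,\dots,\bC_{24}\in\mathbb{R}^{14a\times2a}$ such that the map
\[
\Psi(L_0,\dots,L_{24}):=\left(\bPi_0^+\bC_i\bPi_i^+\right)_{i=1}^{24}
\]
on $\Gr(2a,14a)\times\Gr(a,2a)^{24}$ has at least $2^{a^2}$ zeros at which its differential is injective. Here $\bPi_i^+$ is the orthogonal projector onto $L_i$.
\end{lemma}
\begin{proof}
\textbf{The Schubert problem.} Given subspaces $J_1,\dots,J_{24}\subset\mathbb{R}^{14a}$ of dimension $12a$, we seek the $2a$-planes $L_0$ with $\dim(L_0\cap J_i)\ge a$ for all $i$. Each condition defines a Schubert variety of codimension $a^2$, indexed by the square partition $(a^a)$. The codimensions add up to $24a^2=\dim\Gr(2a,14a)$. The intersection number $\mathsf{N}$ is the coefficient of the Schur function of the rectangle $((12a)^{2a})$ in the $24$th power of the Schur function of $(a^a)$ \cite[Sec.~9.4]{Fulton}.

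Vakil proved that, for every Schubert problem on a Grassmannian, there is a Zariski dense set of tuples of real flags for which the intersection consists of the full number of distinct real points \cite[Prop.~2.4 and Sec.~4.2 of the arXiv version]{Vakil}. By Kleiman's theorem \cite{Kleiman}, for a nonempty Zariski open set of flags the intersection lies in the open Schubert cells and is transverse. We may therefore choose real $J_i$ for which there are $\mathsf{N}$ real solutions, all transverse, and all with $\dim(L_0\cap J_i)=a$. Let the columns of $\bC_i$ be a basis of $J_i^\perp$.

\noindent\textbf{Injectivity.} For a solution $L_0$, the space $\bC_i^\top L_0$ has dimension $a$. Setting $L_i:=(\bC_i^\top L_0)^\perp$ gives a zero of $\Psi$. A tangent vector there is a tuple of linear maps $\xi_i:L_i\to L_i^\perp$. If it is in the kernel of the differential, then
\begin{equation}\label{tangent}
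(\xi_0\bx)^\top\bC_i\by+\bx^\top\bC_i\xi_i\by=0\qquad\text{for all }\bx\in L_0,\ \by\in L_i,\ 1\le i\le24.
\end{equation}
For $\bx\in L_0\cap J_i$, the second term vanishes. So $\bC_i^\top\xi_0\bx\in\bC_i^\top L_0$, that is, $\xi_0(L_0\cap J_i)\subset L_0+J_i$. This says that $\xi_0$ is tangent to the $i$th Schubert variety. By transversality, $\xi_0=0$. Now \eqref{tangent} makes $\xi_i\by$ orthogonal to $\bC_i^\top L_0=L_i^\perp$, so $\xi_i=0$.

\noindent\textbf{The count.} Let $U_\nu$ be the irreducible representation of $\mathrm{GL}_{2a}(\mathbb{C})$ with highest weight $\nu$, and let $U:=U_{(a^a,0^a)}$. Then $\mathsf{N}$ is the multiplicity of $\det^{12a}$ in $U^{\otimes24}$. Write $U^{\otimes12}=\bigoplus_\nu c_\nu U_\nu$, where $\nu$ runs over the partitions of $12a^2$ with at most $2a$ parts. Since $U^*\otimes\det^a\cong U$, Schur's lemma gives $\mathsf{N}=\sum_\nu c_\nu^2$.

By Weyl's dimension formula and Jensen's inequality,
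\[
\dim U=\prod_{1\le i\le a<j\le2a}\left(1+\frac{a}{j-i}\right)\ge2^{a^2},
\]
because $x\mapsto\log(1+a/x)$ is convex and the mean of $j-i$ is $a$.

On the other hand, $\sum_\nu\dim U_\nu$ counts the semistandard tableaux with $12a^2$ boxes and entries at most $2a$. Such a tableau is determined by the number of entries $j$ in row $i$, for $1\le i\le j\le2a$. These are $a(2a+1)\le3a^2$ nonnegative integers with sum $12a^2$. Hence
\[
\sum_\nu\dim U_\nu\le\binom{15a^2}{3a^2}\le(5e)^{3a^2}<2511^{a^2}.
\]
Since $\sum_\nu c_\nu\dim U_\nu=(\dim U)^{12}\ge4096^{a^2}$, some $c_\nu$ is at least $(4096/2511)^{a^2}>2^{a^2/2}$. Therefore $\mathsf{N}\ge2^{a^2}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{SH} T.~Sial and A.~Halder, ``Fixed horizon linear quadratic covariance steering in continuous time with Hilbert-Schmidt terminal cost,'' arXiv:2510.21944, 2025.

\bibitem{CGP} Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Optimal steering of a linear stochastic system to a final probability distribution, Part III,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, no.~9, pp. 3112--3118, 2018.

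\bibitem{LT} F.~Liu and P.~Tsiotras, ``Optimal covariance steering for continuous-time linear stochastic systems with additive noise,'' arXiv:2206.11201, 2022.

\bibitem{JMPC} H.~Janati, B.~Muzellec, G.~Peyr\'e, and M.~Cuturi, ``Entropic optimal transport between unbalanced Gaussian measures has a closed form,'' in \emph{Advances in Neural Information Processing Systems}, vol.~33, 2020.

\bibitem{ADM} O.~D. Akyildiz, P.~Del Moral, and J.~Miguez, ``Gaussian entropic optimal transport: Schr\"odinger bridges and the Sinkhorn algorithm,'' arXiv:2412.18432, 2024.

\bibitem{Shayman} M.~A. Shayman, ``Phase portrait of the matrix Riccati equation,'' \emph{SIAM Journal on Control and Optimization}, vol.~24, no.~1, pp. 1--65, 1986.

\bibitem{HW} A.~Halder and E.~D. Wendel, ``Finite horizon linear quadratic Gaussian density regulator with Wasserstein terminal cost,'' in \emph{American Control Conference}, 2016, pp. 7249--7254.

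\bibitem{CIH} C.~B. Cherian, Y.~Isik, and A.~Halder, ``Linear exponential quadratic Gaussian covariance steering,'' arXiv:2609.12463, 2026.

\bibitem{SLGT} A.~Selim, F.~Liu, S.~Ganguly, and P.~Tsiotras, ``Continuous-time covariance steering with common free-final time: Finite-horizon solutions and infinite-horizon limits,'' arXiv:2608.10267, 2026.

\bibitem{AMA} P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM Journal on Optimization}, vol.~16, no.~2, pp. 531--547, 2005.

\bibitem{LPPSJR} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Mathematical Programming}, vol.~176, pp. 311--337, 2019.

\bibitem{Vakil} R.~Vakil, ``Schubert induction,'' \emph{Annals of Mathematics}, vol.~164, no.~2, pp. 489--512, 2006; arXiv:math/0302296.

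\bibitem{BB} R.~W. Brockett and C.~I. Byrnes, ``Multivariable Nyquist criteria, root loci, and pole placement: A geometric viewpoint,'' \emph{IEEE Transactions on Automatic Control}, vol.~26, no.~1, pp. 271--284, 1981.

\bibitem{Haynsworth} E.~V. Haynsworth, ``Determination of the inertia of a partitioned Hermitian matrix,'' \emph{Linear Algebra and its Applications}, vol.~1, pp. 73--81, 1968.

\bibitem{Shub} M.~Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\bibitem{PPY} I.~Pak, G.~Panova, and D.~Yeliussizov, ``On the largest Kronecker and Littlewood-Richardson coefficients,'' \emph{Journal of Combinatorial Theory, Series A}, vol.~165, pp. 44--77, 2019.

\bibitem{Fulton} W.~Fulton, \emph{Young Tableaux}. Cambridge University Press, 1997.

\bibitem{Kleiman} S.~L. Kleiman, ``The transversality of a general translate,'' \emph{Compositio Mathematica}, vol.~28, pp. 287--297, 1974.
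\end{thebibliography}

\end{document}
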